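\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\TLS}{\mathrm{TLS}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\lag}{\mathrm{lag}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{The Gauss--Newton iteration with unit step for Total Least Squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fasino and Fazzi proved that the Gauss--Newton iteration for a well posed Total Least Squares problem $Ax\approx b$ converges when it is equipped with a suitable step length. We determine what is lost by omitting that step length. If $(A\mid b)$ has full column rank, then the iteration with unit step, started at the ordinary least squares solution, converges monotonically to $x_\TLS$. It never falls more than $\log_2R+\log_2\log_2(2R)+O(1)$ iterations behind the controlled one, where $R^2=1+\|x_\TLS\|^2$. This bound does not depend on the singular values or on the accuracy, and it is sharp up to the additive constant. On the other hand, if $A^Tb\ne0$ then the unit step diverges from a set of starting points of density one. With two right hand sides, a block version of it can diverge from the least squares solution itself.
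\end{abstract}

\section{Introduction}

Total Least Squares (TLS) is the standard way of fitting a linear model
$$
 Ax\approx b,\qquad A\in\R^{m\times n},\qquad b\in\R^m\qquad(m>n),
$$
when all the data are uncertain \cite{GVL,VHV}. One looks for a correction $(\Delta A\mid\Delta b)$ of least Frobenius norm that makes $(A+\Delta A)x=b+\Delta b$ solvable, and then solves the corrected system.

We write $C=(A\mid b)$ and always assume that $C$ has full column rank. Its singular values are $\sigma_1\ge\dots\ge\sigma_{n+1}>0$. Norms without subscript are $2$-norms, and arithmetic is exact. The problem is {\em well posed} if $\sigma_n>\sigma_{n+1}$ and the right singular vector of $\sigma_{n+1}$ has a nonzero last entry. In that case the solution $x_\TLS$ is obtained by scaling that vector to the form $(x^T,-1)^T$, and it is the global minimizer of the backward error
\begin{equation}\label{eq:f}
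 \eta(x)=\|f(x)\|,\qquad f(x)=\mu(x)(Ax-b),\qquad \mu(x)=\frac1{\sqrt{1+x^Tx}},
\end{equation}
see \cite{GVL}. Iterative methods for computing it include inverse iteration \cite{VHV} and Rayleigh quotient iteration \cite{BHM}. Methods based on repeated linearization are common in geodesy, see e.g.\ \cite{Fang}.

Fasino and Fazzi \cite{FF} applied the Gauss--Newton method to \eqref{eq:f}, starting from the least squares solution $x_\LS$. Let
$$
 J(x)=\mu(x)A-\mu(x)^3(Ax-b)x^T,\qquad h(x)=\arg\min_h\|f(x)+J(x)h\|
$$
be the Jacobian of $f$ and the Gauss--Newton step. Their basic algorithm, GN-TLS, is
\begin{equation}\label{eq:unit}
 x_{k+1}=x_k+h(x_k).
\end{equation}
To secure convergence and to gain speed, they replace it by the iteration with ``optimal'' step length,
\begin{equation}\label{eq:opt}
 \tilde x_{k+1}=\tilde x_k+\alpha(\tilde x_k)h(\tilde x_k),\qquad
 \alpha(x)=\frac1{1-\mu(x)^2x^Th(x)} .
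\end{equation}
They identify \eqref{eq:opt} with inverse iteration for $C^TC$ and deduce the following result.

\begin{theorem}[Fasino and Fazzi \cite{FF}]\label{thm:FF}
If the problem is well posed and $\tilde x_0=x_\LS$, then $\|\tilde x_k-x_\TLS\|=O((\sigma_{n+1}/\sigma_n)^{2k})$ and $\eta(\tilde x_k)-\sigma_{n+1}=O((\sigma_{n+1}/\sigma_n)^{4k})$.
\end{theorem}

Liu, Wang and Wei \cite{LWW} extended this approach, again with a relaxation factor, to problems in which some columns of $A$ are exact. For \eqref{eq:unit} itself we know of nothing beyond the general local theory of the Gauss--Newton method \cite{OR}. That theory does not settle the matter, since $x_\LS$ can be arbitrarily far from $x_\TLS$.

In this paper we ask {\em what the step length actually buys}. From $x_\LS$ it is not needed for convergence, and Theorem \ref{thm:FF} holds for the unit step as well. In the worst case it saves about one iteration per binary digit of $\|x_\TLS\|$, however small the singular value gap and however high the required accuracy.

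Section \ref{sec:conv} proves monotone convergence of \eqref{eq:unit} on a simplex that contains $x_\LS$, also for problems that are not well posed. Section \ref{sec:lag} determines the largest possible number of iterations saved, up to an additive constant. Section \ref{sec:div} shows that convergence can fail if we change the starting point or add a right hand side, and Section \ref{sec:concl} contains closing remarks. The longest estimate concerns a recurrence for polynomials and is proved in Appendix \ref{app}.

\section{Convergence without step length control}\label{sec:conv}

\subsection{The step in closed form}

Put $y(x)=(x^T,-1)^T$ and $e=y(0)$, so that $e^Ty(x)=1$. Decompose $e=e^{(1)}+\dots+e^{(d)}$ into its nonzero components in the distinct eigenspaces of $C^TC$, ordered by decreasing eigenvalue. Let $\sigma_*^2$ be the eigenvalue of $e^{(d)}$, and set $M=\sigma_*^2(C^TC)^{-1}$. Then
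$$
 Me^{(i)}=t_ie^{(i)},\qquad 0<t_1<\dots<t_d=1,
$$
and the weights $w_i=\|e^{(i)}\|^2$ add up to one. Define $x_*$, $R$ and $L$ by
$$
 y(x_*)=e^{(d)}/w_d,\qquad R=\sqrt{1+\|x_*\|^2}=w_d^{-1/2},\qquad L=\log_2R .
$$
We have $d=1$ exactly when $A^Tb=0$. Then $x_\LS=x_*=0$ is a fixed point of both iterations, so we assume $d\ge2$ and put $r=t_{d-1}<1$. For a well posed problem,
$$
 x_*=x_\TLS,\qquad\sigma_*=\sigma_{n+1},\qquad r\le(\sigma_{n+1}/\sigma_n)^2 .
$$
Otherwise $x_*$ is the minimum norm, possibly nongeneric, TLS solution of \cite{VHV}.

The next lemma restates in the variable $x$ the computation in \cite[Appendix A]{FF}. Note that \eqref{eq:step} is unchanged if $M$ is multiplied by a positive number.

\begin{lemma}\label{lem:step}
Let $y=y(x)$, $a=e^TMy$ and $\rho=y^TMy/y^Ty$. Then $J(x)$ has full column rank and
\begin{equation}\label{eq:step}
 \begin{pmatrix}h(x)\\0\end{pmatrix}=\frac{My-ay}{\rho}.
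\end{equation}
If $a\ne0$ then $\alpha(x)=\rho/a$.
\end{lemma}

\begin{proof}
With $\Pi=I-yy^T/y^Ty$ we have $f=\mu Cy$ and $J=\mu C\Pi\binom{I}{0}$. No nonzero multiple of $y$ has a vanishing last entry, so $J$ has full column rank. The right hand side of \eqref{eq:step} is orthogonal to $e$, hence it has the form $\binom h0$. Its image under $\Pi$ is $My/\rho-y$. Therefore $f+Jh=\mu CMy/\rho$, and $J^T(f+Jh)=0$ because $\Pi C^TCMy=\sigma_*^2\Pi y=0$. Finally, \eqref{eq:step} gives $\mu^2x^Th=1-a/\rho$.
\end{proof}

For a function $p$ on $\{t_1,\dots,t_d\}$ write $\av p=\sum_iw_ip(t_i)$. If $\av p\neq0$, define $x[p]$ by
$$
 y(x[p])=\frac1{\av p}\sum_ip(t_i)e^{(i)} .
$$
The normal equations read $C^TCy(x_\LS)=\|Ax_\LS-b\|^2e$, so $x_\LS=x[t]$. This is the familiar fact that $x_\LS$ is one step of inverse iteration away from the origin, cf.\ \cite{BHM}. At the point $x=x[p]$, Lemma \ref{lem:step} becomes
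\begin{equation}\label{eq:filter}
 x+h(x)=x[(t+s)p],\qquad s=\rho-a,\qquad
 a=\frac{\av{tp}}{\av p},\qquad\rho=\frac{\av{tp^2}}{\av{p^2}},
\end{equation}
while $x+\alpha(x)h(x)=x[tp]$ if $a\neq0$. Thus the unit step is a shifted power step, and we have to control the sign and the size of the shift.

\subsection{Geometric properties}

Call $p$ {\em admissible} if it is nonnegative, nondecreasing and not identically zero. Let $\chi_j$ be the indicator function of $t\ge t_j$. The points $z_j=x[\chi_j]$ are the truncated TLS solutions of \cite{FGHO}, and they run from $z_1=0$ to $z_d=x_*$. The admissible functions are the nonzero nonnegative combinations of the $\chi_j$. Hence
$$
 \K:=\mathrm{conv}\{z_1,\dots,z_d\}=\{x[p]:p\mbox{ admissible}\}.
$$
This simplex contains $x_\LS$. It also contains the Tikhonov solutions $(A^TA+\lambda I)^{-1}A^Tb$ with $\lambda>0$, which correspond to $p(t)=t/(\sigma_*^2+\lambda t)$.

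We repeatedly use Chebyshev's inequality \cite[\S2.17]{HLP}: with respect to any probability weights, the mean of a product of two nondecreasing sequences is at least the product of their means. The inequality is reversed if one of the two sequences is nonincreasing instead.

\begin{lemma}\label{lem:mono}
Let $p$ be admissible and let $g$ be positive and nondecreasing. Then
$$
 \|x[gp]-x_*\|\le\|x[p]-x_*\|,\qquad\eta(x[gp])\le\eta(x[p]).
$$
\end{lemma}

\begin{proof}
Since $y(z_i)^Ty(z_j)=1/\av{\chi_{\min(i,j)}}$, the edges $z_{j+1}-z_j$ are pairwise orthogonal. Expand $p$ in the basis $\chi_1,\dots,\chi_d$. The sum of the first $j$ terms is $\min\{p,p(t_j)\}$, whence
$$
 x_*-x[p]=\sum_{j<d}\frac{\beta_j}{\beta_j+\beta_j'}\,(z_{j+1}-z_j),
$$
where $\beta_j=\av{\min\{p,p(t_j)\}}$ and $\beta'_j=\av{\max\{p-p(t_j),0\}}$. When $p$ is replaced by $gp$, the new $\beta_j$ is at most $g(t_j)\beta_j$ and the new $\beta_j'$ is at least $g(t_j)\beta_j'$. So no coefficient of this orthogonal expansion increases, which proves the first claim.

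Next, $\eta(x[p])^2=\sigma_*^2\av{p^2/t}/\av{p^2}$. The second claim is Chebyshev's inequality for $g^2$ and $1/t$, with weights proportional to $w_ip(t_i)^2$.
\end{proof}

\subsection{The convergence theorem}

We can now show that on $\K$ the shifts are nonnegative and summable.

\begin{theorem}\label{thm:conv}
Let $C$ have full column rank, and let $\{x_k\}$ be generated by \eqref{eq:unit} from any $x_0\in\K$, for instance from $x_0=x_\LS$. Then:
\begin{enumerate}
\item All iterates lie in $\K$. The sequences $\|x_k-x_*\|$ and $\eta(x_k)$ are nonincreasing, and $\|x_k\|$ is nondecreasing.
\item We have $\alpha(x_k)\ge1$ for all $k$, and
\begin{equation}\label{eq:budget}
 \sum_{k\ge0}\Big(1-\frac1{\alpha(x_k)}\Big)\le L .
\end{equation}
\item $\|x_k-x_*\|=O(r^k)$ and $\eta(x_k)-\sigma_*=O(r^{2k})$.
\end{enumerate}
In particular, for a well posed problem $\{x_k\}$ satisfies the estimates of Theorem \ref{thm:FF}.
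\end{theorem}

\begin{proof}
Suppose that $x_k=x[p_k]$ with $p_k$ admissible and $p_k(1)=1$, and let $a_k,\rho_k,s_k$ be as in \eqref{eq:filter}. Chebyshev's inequality for $t$ and $p_k$, with weights proportional to $w_ip_k(t_i)$, gives
$$
 0<a_k\le\rho_k\le1 .
$$
So $s_k\ge0$ and $\alpha(x_k)\ge1$. Moreover $x_{k+1}=x[p_{k+1}]$, where
\begin{equation}\label{eq:pk}
 p_{k+1}(t)=\frac{t+s_k}{1+s_k}\,p_k(t)
\end{equation}
is admissible. By induction the iterates stay in $\K$, and Lemma \ref{lem:mono} applies at each step.

Put $y_k=y(x_k)$ and $\xi_k=s_k/\rho_k=1-1/\alpha(x_k)\in[0,1)$. From $y_{k+1}=(M+s_kI)y_k/\rho_k$ we get $y_k^Ty_{k+1}=(1+\xi_k)\|y_k\|^2$, and so
$$
 \|y_{k+1}\|\ge(1+\xi_k)\|y_k\| .
$$
This completes the first claim. Since $\|y(z_j)\|^2=1/\av{\chi_j}\le R^2$, we have $1\le\|y(x)\|\le R$ on $\K$. Hence $\prod_k(1+\xi_k)\le R$, and \eqref{eq:budget} follows because $\xi\le\log_2(1+\xi)$ on $[0,1]$.

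Finally $\sum_ks_k\le\sum_k\xi_k\le L$. Thus, for $i<d$,
$$
 0\le p_k(t_i)\le r^k\prod_{j<k}(1+s_j/r)=O(r^k).
$$
Together with $p_k(1)=1$, this gives the last claim by the formulas for $y(x[p])$ and $\eta(x[p])$.
\end{proof}

\section{The gain from the ``optimal'' step length}\label{sec:lag}

Equal asymptotic rates say little about iteration counts. When $r$ is close to one, a constant factor in the error can be worth arbitrarily many iterations. We therefore compare the two sequences directly, on each individual problem.

\begin{definition}
Start both \eqref{eq:unit} and \eqref{eq:opt} at $x_\LS$. We denote by $\lag(A,b)$ the least integer $D\ge0$ such that
$$
 \|x_{k+D}-x_*\|\le\|\tilde x_k-x_*\|\qquad\mbox{for all }k\ge0 .
$$
\end{definition}

Both errors are monotone. So the lag is the largest number of iterations that the step length saves, over all tolerances on the error.

\begin{theorem}\label{thm:upper}
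Let $C$ have full column rank and let $x_0=\tilde x_0=x_\LS$. Then $\|\tilde x_k-x_*\|\le\|x_k-x_*\|$ for all $k$, and
$$
 \lag(A,b)\le\log_2R+\log_2\log_2(2R)+37 .
$$
\end{theorem}

\begin{proof}
We have $\tilde x_k=x[t^{k+1}]$ and $x_k=x[p_k]$, where $p_0(t)=t$ and \eqref{eq:pk} holds. The quotient $t^{k+1}/p_k(t)$ is positive and nondecreasing, so the first claim follows from Lemma \ref{lem:mono}.

Define the real number $\tau_k\ge0$ by $\av{p_k}=\av{t^{\tau_k+1}}$. Lemma \ref{lem:cross} in the appendix gives $\av{p_k^2}\le\av{t^{2\tau_k+2}}$. Whenever $p(1)=1$ we have
$$
 \|x[p]-x_*\|^2=\frac{\av{p^2}}{\av p^2}-\frac2{\av p}+R^2 .
$$
Using Lemma \ref{lem:mono} once more, we obtain
$$
 \|x_k-x_*\|\le\|x[t^{\tau_k+1}]-x_*\|\le\|\tilde x_j-x_*\|\qquad(0\le j\le\tau_k).
$$
By Theorem \ref{thm:app}, $k-\tau_k\le L+\log_2(1+L)+36$ for all $k$. It remains to round this bound up to an integer.
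\end{proof}

Both unbounded terms in this estimate are necessary.

\begin{theorem}\label{thm:lower}
For every $n\ge1$ and $R\ge37$ there is a well posed problem with $n$ unknowns and $1+\|x_\TLS\|^2=R^2$ such that
$$
 \lag(A,b)\ge\log_2R+\log_2\log_2(2R)-5 .
$$
\end{theorem}

\begin{proof}
Let $\nu=\sqrt{R^2-1}>36$ and $C=\Diag(\sqrt\nu,\dots,\sqrt\nu,1)V^T$, where $V$ is orthogonal of order $n+1$ with last row $(0,\dots,0,\nu,1)/R$. The problem is well posed, with $d=2$, $r=1/\nu$ and $w_1/w_2=\nu^2$.

For an admissible $p$ with $p(1)=1$ put $q=w_2/\av p=1/(1+\nu^2p(r))$. The error $\|x[p]-x_*\|$ is a fixed multiple of $1-q$. For $\tilde x_2=x[t^3]$ we have $1-q=1/(1+\nu)\le1/R$.

Along the iteration with unit step, let $u_k=\nu^2p_k(r)^2$. Then $u_0=1$, $q_k=1/(1+\nu\sqrt{u_k})$, $1-a_k=(1-r)(1-q_k)$ and $\rho_k=(1+ru_k)/(1+u_k)$. The identity $q_{k+1}=q_k(1+s_k)/\rho_k$ becomes
\begin{equation}\label{eq:schulz}
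 q_{k+1}=q_k\big(1+\omega_k(1-q_k)\big),\qquad
 \omega_k=\frac{1-r}{\rho_k}\le(1-r)(1+u_k).
\end{equation}
Since $s_k\le1-r$, we have $(r+s_k)/(1+s_k)\le1/(2-r)\le2/3$. So $u_k$ decreases, $u_k\le(4/9)^k$, and
$$
 q_k\le\frac1\nu\prod_{j<k}(2+u_j)\le\exp(0.9)\,\frac{2^k}\nu\le\frac52\cdot\frac{2^k}\nu .
$$

Let $k'\ge1$ be the first index with $u_{k'}\le r$. For $k<k'$ we have $q_k<\nu^{-1/2}<1/6$, and $q_{k'}\le3q_{k'-1}<1/2$. As $-\log_2(1-q)\le2q$ on $[0,1/2]$, the bound
$$
 -\log_2(1-q_k)\le5\cdot2^k/\nu
$$
holds for $k\le k'$. For $k\ge k'$ we have $\omega_k\le1$ and hence $1-q_{k+1}\ge(1-q_k)^2$. So the bound holds for every $k$.

Taking $k=D+2$ with $D=\lag(A,b)$ yields $L\le20\cdot2^D/\nu$. Since $L>5$ and $\nu>0.99R$, we conclude that $2^D\ge\nu L/20\ge R(1+L)/32$.
\end{proof}

With $\omega_k=1$, \eqref{eq:schulz} is Schulz's iteration for a reciprocal \cite{Schulz}. The two terms of the lag correspond to its initial doubling phase and to its quadratic phase.

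\section{Two ways of losing convergence}\label{sec:div}

\subsection{Other starting points}

On a well posed problem \eqref{eq:opt} converges from almost every point, because it is an inverse iteration. Here the step length makes a real difference.

\begin{theorem}\label{thm:div}
Let $C$ have full column rank and let $A^Tb\ne0$. If
\begin{equation}\label{eq:far}
 |1+x_\LS^Tx_0|\ge\frac{4\|Ax_\LS-b\|^2}{\sigma_{n+1}^2}\,(1+\|x_0\|^2)^{1/4},
\end{equation}
then the iterates \eqref{eq:unit} satisfy $\|y(x_k)\|\ge14^{2^k}$. The points that violate \eqref{eq:far} occupy a fraction $O(T^{-1/2})$ of the ball $\|x_0\|\le T$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Rescale $M$ to $\sigma_{n+1}^2(C^TC)^{-1}$, so that $\|M\|=1$ and $0<\rho\le1$. The normal equations give $a=\sigma_{n+1}^2(1+x_\LS^Tx)/\|Ax_\LS-b\|^2$. Hence \eqref{eq:far} says that $a^2\ge16\|y\|$, and this forces $|a|\ge16$ because $|a|\le\|y\|$.

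The next iterate satisfies $\rho y'=(\rho-a)y+My$. So, with $a'=e^TMy'$,
$$
 \rho|a'|\ge a^2-2\|y\|\ge\tfrac78a^2,\qquad
 \rho\|y'\|\le(|a|+2)\|y\|\le\tfrac18|a|^3 .
$$
It follows that $a'^2\ge16\|y'\|$ and $\frac78|a'|\ge(\frac78|a|)^2$. The first claim follows by induction. Since $x_\LS\ne0$, the points of the ball that violate \eqref{eq:far} lie in a slab of width $O(\sqrt T)$, which proves the second.
\end{proof}

\subsection{Two right hand sides}

The matrix $J(x)/\mu(x)$ is the data matrix $A$ after the smallest correction of $(A\mid b)$ that makes $x$ an exact solution, see \cite[Lemma 1.3]{FF}. For $AX\approx B$ the same rule gives the block iteration
\begin{equation}\label{eq:block}
\begin{split}
 X_{k+1}&=X_k+\arg\min_H\|\hat A(X_k)H+AX_k-B\|_\F,\\
 \hat A(X)&=A-(AX-B)(I+X^TX)^{-1}X^T ,
\end{split}
\end{equation}
which reduces to \eqref{eq:unit} when $B$ has one column.

In this subsection $C=(A\mid B)$, $M=(C^TC)^{-1}$, $Y=\binom X{-I}$ and $W=\binom0{-I}$. The step \eqref{eq:block} is always well defined and maps $Y$ to
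\begin{equation}\label{eq:blockstep}
 Y_+=Y+(MY-YW^TMY)K,\qquad K=(Y^TMY)^{-1}Y^TY .
\end{equation}
Indeed, $\hat A=C\Pi\binom I0$ with $\Pi=I-Y(Y^TY)^{-1}Y^T$, and we can argue as in Lemma \ref{lem:step}. The increment in \eqref{eq:blockstep} is annihilated by $W^T$ and is mapped by $\Pi$ to $MYK-Y$. The resulting residual $CMYK$ is annihilated by $\hat A^T$.

\begin{theorem}\label{thm:block}
There are $A,B\in\R^{4\times2}$, with $(A\mid B)$ nonsingular, such that $AX\approx B$ has a unique TLS solution while the iterates \eqref{eq:block} started at $X_0=A^+B$ satisfy $\|X_k\|\to\infty$. The ratio $\sigma_3/\sigma_2$ can be taken arbitrarily small.
\end{theorem}

\begin{proof}
Let $\Lambda=\Diag(\frac12,1)$, $\Delta=\Diag(5,1)$ and
$$
 \Gamma_0=\begin{pmatrix}1&1\\3&2\end{pmatrix},\qquad
 \Xi=\Gamma_0\Lambda^{-1}\Gamma_0^{-1}\Delta=\begin{pmatrix}-5&1\\-30&4\end{pmatrix}.
$$
Both eigenvalues of $\Xi$ have real part $-\frac12$. Let $\delta\to0$ through negative powers of two, and put $\epsilon=\delta^{5/4}$, $\Gamma=\epsilon\Gamma_0$ and $\Omega=(I-\Gamma\Gamma^T)^{1/2}$. Choose an orthogonal $V$ with $W^TV=(\Gamma\mid\Omega)$, and set
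$$
 M=V\Diag(\Lambda,\delta\Delta)V^T,\qquad C=M^{-1/2}.
$$
Then $(\sigma_3/\sigma_2)^2=10\delta$, and the right singular vectors of $\sigma_3,\sigma_4$ have the nonsingular lower block $-\Gamma$. Hence the TLS solution exists and is unique \cite{VHV}.

{\em Coordinates.} Let $S$ be the upper block of $V^TY$ and put $Q=\Gamma S$, an affine function of $X$. It suffices to prove that $\|Q_k\|\to\infty$. If $Q$ is nonsingular, then $W^TY=I$ shows that the lower block of $V^TY$ is $ZS$, where
$$
 Z=\Omega^{-1}U\Gamma,\qquad U=Q^{-1}-I .
$$
Hence $W^TMY=(\Gamma\Lambda+\delta\Omega\Delta Z)S$ and $K=S^{-1}K'S$, with
$$
 K'=(\Lambda+\delta Z^T\Delta Z)^{-1}(I+Z^TZ)=\Lambda^{-1}+O(\|Z\|^2).
$$
Substitution in \eqref{eq:blockstep} gives
\begin{equation}\label{eq:Q}
 Q_+=(I+F)Q-Q(F+G)Q,
\end{equation}
where $F=\Gamma_0\Lambda K'\Gamma_0^{-1}$ and $G=\delta\Omega\Delta\Omega^{-1}U\Gamma_0K'\Gamma_0^{-1}$. Provided that $\epsilon\|U\|\le1$, we have
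\begin{equation}\label{eq:FG}
 F=I+O(\epsilon^2\|U\|^2),\qquad G=O(\delta\|U\|).
\end{equation}

{\em The first step.} Let $N_j=W^TM^jW=\Gamma\Lambda^j\Gamma^T+\delta^j\Omega\Delta^j\Omega$. As $\epsilon^2=\delta^{5/2}$,
$$
 N_1=\delta(\Delta+o(1)),\quad N_2=\delta^2(\Delta^2+o(1)),\quad
 N_3=\epsilon^2(\Gamma_0\Lambda^3\Gamma_0^T+o(1)).
$$
The normal equations give $Y_0=MWN_1^{-1}$. Therefore $Q_0=\Gamma\Lambda\Gamma^TN_1^{-1}=O(\delta^{3/2})$, $W^TMY_0=N_2N_1^{-1}=O(\delta)$ and $K_0=N_1N_3^{-1}N_2N_1^{-1}=O(\delta^{-1/2})$. By \eqref{eq:blockstep},
$$
 Q_1=\Gamma\Lambda^2\Gamma^TN_3^{-1}N_2N_1^{-1}+O(\delta^{3/2})=\delta(\Xi+o(1)).
$$

{\em The doubling phase.} The matrices $\hat Q(\lambda)=I-\exp(-\lambda\Xi)$ satisfy $\hat Q(2\lambda)=2\hat Q(\lambda)-\hat Q(\lambda)^2$. They are nonsingular for $\lambda>0$, and their inverses tend to zero as $\lambda\to\infty$. Fix a power of two $\lambda_*\ge1$ with $\|\hat Q(\lambda_*)^{-1}\|<1/8$. There is a constant $c$ such that $\|\hat Q(\lambda)\|\le c\lambda$ and $\|\hat Q(\lambda)^{-1}\|\le c/\lambda$ on $(0,\lambda_*]$.

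For $k\ge1$ put $\lambda_k=2^{k-1}\delta$ and $\zeta_k=\|Q_k-\hat Q(\lambda_k)\|/\lambda_k$, so that $\zeta_1=o(1)$. As long as $\lambda_k\le\lambda_*$ and $\zeta_k\le1/(2c)$, the matrix $Q_k$ is nonsingular, $Q_k=O(\lambda_k)$ and $U_k=O(1/\lambda_k)$. In particular $\epsilon\|U_k\|=O(\delta^{1/4})$. Then \eqref{eq:Q} and \eqref{eq:FG} give $Q_{k+1}=2Q_k-Q_k^2+O(\delta^{1/2}\lambda_k)$, and so
$$
 \zeta_{k+1}\le(1+O(\lambda_k))\zeta_k+O(\delta^{1/2}),
$$
with constants independent of $k$ and $\delta$. There are $O(\log(1/\delta))$ such steps, and the corresponding $\lambda_k$ add up to at most $2\lambda_*$. By induction, $\zeta_k=o(1)$ uniformly up to the index at which $\lambda_k=\lambda_*$. At that index $\|Q_k^{-1}\|\le1/8$ if $\delta$ is small enough.

{\em Escape.} Suppose that $\|Q^{-1}\|\le1/8$, and write \eqref{eq:Q} as
$$
 Q_+=-Q\,[F+G-Q^{-1}(I+F)]\,Q .
$$
By \eqref{eq:FG}, for small $\delta$ the bracket is within distance $1/2$ of $I$. Hence $\|Q_+^{-1}\|\le2\|Q^{-1}\|^2\le\|Q^{-1}\|/4$. It follows that $Q_k^{-1}\to0$.
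\end{proof}

\section{Conclusions}\label{sec:concl}

For full rank data with one right hand side, the least squares starting point is enough to make the Gauss--Newton iteration converge. It lies in the simplex of truncated TLS solutions, where the unit step never overshoots the ``optimal'' one and the total shortfall is controlled by the growth of $\|x_k\|$. The step length of \cite{FF} brings two benefits. It saves at most $\log_2R+\log_2\log_2(2R)+O(1)$ iterations, and on some problems that many. On well posed problems with $A^Tb\neq0$, it also enlarges the set of good starting points from one of density zero to one of full measure.

We have not tried to optimize the additive constants, nor have we considered rounding errors. Theorem \ref{thm:block} concerns the particular step \eqref{eq:block}, and leaves open whether some other block version converges without step length control.

\appendix

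\section{An iteration on polynomials}\label{app}

Here we prove the estimates used in Theorem \ref{thm:upper}. Symbols introduced below are local to this appendix. We are given nodes $0<t_1<\dots<t_d=1$, with $d\ge2$, and positive weights $w_i$ of sum one, with $w_d=R^{-2}$ and $L=\log_2R$. The polynomials $p_k$ are defined by $p_0(t)=t$ and \eqref{eq:pk}, with $a_k,\rho_k,s_k$ as in \eqref{eq:filter}. From Theorem \ref{thm:conv} and its proof we know that
$$
 0<a_k\le\rho_k\le1,\qquad a_k\to1,\qquad\sum_k\xi_k\le L\quad(\xi_k=s_k/\rho_k).
$$

The function $Z(\tau)=\av{t^{\tau+1}}$ decreases strictly on $[0,\infty)$ from $\av{p_0}$ to $w_d$. Since $w_d<\av{p_{k+1}}\le\av{p_k}$, the equations $Z(\tau_k)=\av{p_k}$ define a nondecreasing sequence with $\tau_0=0$. Our aim is to bound $k-\tau_k$. We start with a classical single crossing argument, cf.\ \cite{KN}.

\begin{lemma}\label{lem:cross}
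For all $k$ and all $\vartheta\ge0$ we have $\av{t^\vartheta p_k}\le Z(\tau_k+\vartheta)$ and $\av{p_k^2}\le\av{t^{2\tau_k+2}}$.
\end{lemma}

\begin{proof}
The function $\log(p_k(t)/t^{\tau_k+1})$ is convex in $\log t$ and vanishes at $t=1$. So the nodes at which $g=p_k-t^{\tau_k+1}$ is positive precede all the others. For any nondecreasing $\varphi$ we can thus choose a constant $\gamma$ such that $g\,(\varphi-\gamma)\le0$ at every node. As $\av g=0$, this gives $\av{g\varphi}\le0$. Take $\varphi=t^\vartheta$ and $\varphi=p_k+t^{\tau_k+1}$.
\end{proof}

Let $k_1$ be the first index with $a_{k_1}>1/4$. We treat the steps before $k_1$ all together.

\begin{lemma}\label{lem:early}
For $k\le k_1$ we have $k-\tau_k\le5+\sum_{j<k}\xi_j$.
\end{lemma}

\begin{proof}
The ratios $\gamma_j=Z(j+1)/Z(j)$ are nondecreasing by the Cauchy--Schwarz inequality, and they tend to one. Let $\ell$ be the first index with $\gamma_\ell\ge1/2$. The polynomial $p_k$ has nonnegative coefficients, so
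\begin{equation}\label{eq:mix}
 \frac{p_k(t)}{\av{p_k}}=\sum_{j\ge0}\pi_{k,j}\frac{t^{j+1}}{Z(j)}
\end{equation}
for a probability vector $(\pi_{k,j})_j$. We have $a_k=\sum_j\pi_{k,j}\gamma_j$ and
$$
 \rho_k\pi_{k+1,j}=s_k\pi_{k,j}+\gamma_{j-1}\pi_{k,j-1},
$$
where the last term is absent for $j=0$.

Put $N_k=\sum_j\pi_{k,j}\min(j,\ell)$ and $P_k=\sum_{j\ge\ell}\pi_{k,j}$. By Chebyshev's inequality and $\gamma_j\le1$,
$$
 \rho_kN_{k+1}=\sum_j\pi_{k,j}(s_k+\gamma_j)\min(j,\ell)+\sum_{j<\ell}\pi_{k,j}\gamma_j
 \ge\rho_kN_k+a_k-P_k .
$$
For $k<k_1$ we also have $\rho_kP_{k+1}\ge(s_k+\frac12)P_k\ge(\rho_k+\frac14)P_k$. Combining the two estimates, we get
$$
 N_{k+1}-N_k\ge1-\xi_k-4(P_{k+1}-P_k).
$$
Hence $N_k\ge k-\sum_{j<k}\xi_j-4$ for $k\le k_1$.

The sequence $1/Z(j)$ is increasing. It is also convex on $\{0,\dots,\ell\}$, where each term is more than twice the preceding one. Evaluate \eqref{eq:mix} at $t=1$ and apply Jensen's inequality to the piecewise linear interpolant of this sequence:
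$$
 \frac1{\av{p_k}}\ge\sum_j\frac{\pi_{k,j}}{Z(\min(j,\ell))}\ge\frac1{Z(\lfloor N_k\rfloor)} .
$$
Thus $\tau_k\ge N_k-1$, and the claim follows.
\end{proof}

The later steps are estimated one at a time. Define the positive numbers
$$
 \varepsilon_k=1-a_k,\qquad
 c_k=\frac{\av{t(1-t)p_k}}{\av{(1-t)p_k}},\qquad
 \hat c_k=\frac{\av{t^2(1-t)p_k}}{\av{t(1-t)p_k}} .
$$
We have $s_k\le\varepsilon_k$, and Chebyshev's inequality gives $c_k\le a_k$ and $c_k\le\hat c_k\le1$. In particular $c_k+s_k\le\rho_k\le1$. From \eqref{eq:pk} we obtain
\begin{align}
 \varepsilon_{k+1}&=\varepsilon_k\Big(1-\frac{a_k-c_k}{\rho_k}\Big)
 \le\varepsilon_k(\varepsilon_k+c_k)\le\varepsilon_k,\label{eq:eps}\\
 c_{k+1}-c_k&=\frac{c_k(\hat c_k-c_k)}{c_k+s_k}\ge c_k(\hat c_k-c_k)\ge0.\label{eq:c}
\end{align}

\begin{lemma}\label{lem:onestep}
The loss $\delta_k=1-(\tau_{k+1}-\tau_k)$ satisfies
$$
 \delta_k\le\min\Big\{1,\frac{\varepsilon_k}{c_k}\Big\},\qquad
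 \delta_k\le\xi_k+\frac{(\varepsilon_k-\varepsilon_{k+1})+(c_{k+1}-c_k)}{c_k}.
$$
\end{lemma}

\begin{proof}
We drop the index $k$ from $a,\rho,s,\varepsilon,c,\hat c$. Put
$$
 \beta=\min\Big\{1,\frac s{c+s(1-\hat c+c)}\Big\}.
$$
We first show that $\delta_k\le\beta$. This is clear if $\beta=1$. Otherwise we use $t^\beta\le1-\beta+\beta t$, and then Jensen's inequality with weights proportional to $w_it_i(1-t_i)p_k(t_i)$:
\begin{align*}
 \frac{\av{t^{1-\beta}p_k}}{\av{p_k}}
 &\ge a+\frac1{\av{p_k}}\Big\langle\frac{\beta t(1-t)p_k}{1-\beta+\beta t}\Big\rangle\\
 &\ge a+\frac{\beta\varepsilon c}{1-\beta+\beta\hat c}
 =a+\frac{s\varepsilon}{1+s}=\frac{\av{p_{k+1}}}{\av{p_k}} .
\end{align*}
By Lemma \ref{lem:cross}, $Z(\tau_{k+1})\le Z(\tau_k+1-\beta)$, that is, $\delta_k\le\beta$.

The first claim follows since $\beta\le s/c\le\varepsilon/c$. For the second we may assume $s>0$. The function $z\mapsto\min\{1,1/z\}$ has Lipschitz constant one on $z>0$. Comparing its values at $(c+s)/s$ and at $(c+s)/s-(\hat c-c)$, we get
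$$
 \beta\le\frac s{c+s}+\hat c-c=\xi_k+\frac{s(a-c)}{\rho(c+s)}+\hat c-c .
$$
By \eqref{eq:eps} the fraction on the right is at most $(\varepsilon_k-\varepsilon_{k+1})/c$. By \eqref{eq:c}, $\hat c-c\le(c_{k+1}-c_k)/c$.
\end{proof}

\begin{theorem}\label{thm:app}
For all $k$ we have $k-\tau_k\le L+\log_2(1+L)+36$.
\end{theorem}

\begin{proof}
Put $\kappa_j=\varepsilon_j/c_j$. By \eqref{eq:eps} and \eqref{eq:c}, $\kappa_{j+1}\le(\varepsilon_j+c_j)\kappa_j\le\kappa_j$. The Cauchy--Schwarz inequality gives
$$
 \kappa_0=\frac{\av{t(1-t)}^2}{\av t\av{t^2(1-t)}}\le\frac{\av{1-t}}{\av t}\le R^2 .
$$
We split the indices $j\ge k_1$, for which $\varepsilon_j<3/4$, into three groups. By monotonicity these are consecutive intervals, possibly empty.

The first group has $c_j<1/8$ and $\kappa_j\ge1$. Suppose that it contains $k_1,\dots,k_1+N-1$ with $N\ge6$. Four applications of $\varepsilon_{j+1}\le\varepsilon_j(\varepsilon_j+\frac18)$ give $\varepsilon_{k_1+4}\le1/4$. In this group $c_j\le\varepsilon_j$, so $2\varepsilon_{j+1}\le(2\varepsilon_j)^2$ and $\kappa_{j+1}\le2\varepsilon_j\kappa_j$. Therefore
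$$
 1\le\kappa_{k_1+N-1}\le2\varepsilon_{k_1+N-2}R^2\le2^{-2^{N-6}}R^2 .
$$
So the group has at most $7+\log_2(1+L)$ elements, and $\delta_j\le1$ for each of them.

The second group has $c_j<1/8$ and $\kappa_j<1$. Here $\delta_j\le\kappa_j$ and $\kappa_{j+1}\le\frac78\kappa_j$, so these bounds add up to at most $8$.

The third group has $c_j\ge1/8$. Here the second bound of Lemma \ref{lem:onestep} exceeds $\xi_j$ by nonnegative amounts whose sum is at most $16$, by telescoping.

For $k\le k_1$ the claim follows from Lemma \ref{lem:early}. For $k>k_1$ we obtain
$$
 k-\tau_k=k_1-\tau_{k_1}+\sum_{j=k_1}^{k-1}\delta_j
 \le\sum_{j<k}\xi_j+5+\big(7+\log_2(1+L)\big)+8+16,
$$
and $\sum_j\xi_j\le L$ completes the proof.
\end{proof}

\end{document}
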